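# POSTERIOR CLUSTER FUSION IN POLYNOMIAL TIME WHEN MERGE SCORES ARE AT MOST 1/10

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic active clustering chooses its queries from a model in which pairwise same-class probabilities define a distribution on partitions. Inference in this model is a sum over all partitions, so it is usually replaced by a two-cluster merge score or a mean-field approximation. We prove that the full posterior is tractable under a purely pairwise condition. If the current clusters are pure and every two-cluster score is at most 1/10, then the ordinary Gibbs sampler, started from the current clustering, converges in polynomial time. No bound is needed on the number of classes, the number of candidate partners of a cluster, the number of clusters in a class, or the number of cannot-link constraints. Under the same condition, every posterior merge probability and the expected gain in normalized mutual information (NMI) of every query can be approximated to any relative accuracy. Truthful oracle answers preserve the condition, and it can be reached with at most one query for each pair that initially violates it. In contrast, if scores may be as large as any fixed constant above 1/2, even a crude estimate of one merge probability is NP-hard. The range between 1/10 and 1/2 remains open.

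## 1 INTRODUCTION

Cluster-based active clustering starts from an over-segmentation of the data and asks an oracle which clusters belong to the same class. Active Probabilistic Clustering (APC; Anonymous, n.d.), later developed into A3S (Deng et al., 2024), bases this choice on the probabilistic model of Liu et al. (2022). It aims to query the pair with the largest expected NMI gain, and for that it needs the probability that two clusters share a class.

Three approaches to such probabilities are in use. **(1) Local scores** apply the model to two clusters and ignore all others. This is Eq. (2) of APC, from which its nearest-neighbor variants are derived. Such scores cannot see that many clusters compete for the same partner. **(2) Variational methods** treat the distribution as intractable and fit a mean-field approximation (Aronsson & Chehreghani, 2024). **(3) Full inference**, in related partition models, uses exponential-time summation (Kohonen & Corander, 2013) or Markov chain sampling (Patron et al., 2026). We are not aware of a polynomial-time guarantee for the APC model when clusters have many candidate partners and classes may consist of many clusters.

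This paper determines a regime in which the model can be used as it stands.

**Our Contributions.** Like the derivation of the APC score, we condition on the current clusters being pure.

- We prove that the *Gibbs sampler converges in polynomial time* from the current clustering whenever all two-cluster scores are at most 1/10 (Theorem 1). The condition bounds each pair separately and places no bound on the total interaction of a cluster. The proof rests on a new variance inequality for random partitions (Theorem 3).
- We prove that *inference is NP-hard* if scores may reach any fixed constant above 1/2 (Theorem 2). For clusters of $n\ge2$ samples, the two results locate the computational threshold for sample-pair probabilities within $0.55/n^2$ of $1/2$.
- Under the 1/10 condition, we give *relative-error approximations* of the merge probabilities and the expected NMI gains (Theorem 4). Starting from arbitrary scores, with a truthful oracle, an algorithm can reach the condition by querying and then keep it (Theorem 5).

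## 2 THE FUSION POSTERIOR

Let $P_{xy}\in[0,1)$ be the same-class probability assigned to samples $x$ and $y$. The model in Appendix A.2 of APC gives a partition of the $N$ samples a probability proportional to the product of $P_{xy}$ over same-class pairs and of $1-P_{xy}$ over all other pairs. Condition on each cluster of $\Omega=\{w_1,\dots,w_k\}$ being pure. The true clustering $C$ is then described by a partition of $V=\{1,\dots,k\}$, whose parts we call *blocks*. Its law is as follows.

**Definition 2.1** (Fusion posterior). *The odds of two clusters and the weight of a set $S\subseteq V$ are*

$$\lambda_{ij}=\prod_{x\in w_i,\,y\in w_j}\frac{P_{xy}}{1-P_{xy}},\qquad \lambda(S)=\prod_{\{i,j\}\subseteq S}\lambda_{ij}.$$

*For $U\subseteq V$ and a partition $\pi$ of $U$, put*

$$\lambda(\pi)=\prod_{S\in\pi}\lambda(S),\qquad Z(U)=\sum_\pi\lambda(\pi),\qquad \mu_U(\pi)=\frac{\lambda(\pi)}{Z(U)},$$

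*with $Z(\emptyset)=1$. The fusion posterior is $\mu=\mu_V$.*

We write $i\sim j$ when $i$ and $j$ share a block. The *score* $\lambda_{ij}/(1+\lambda_{ij})$ is Eq. (2) of APC. It would equal $\mu(i\sim j)$ if there were no other clusters. A score is at most 1/10 exactly when the odds are at most 1/9, and a cannot-link constraint corresponds to odds 0. We write $A+v$ for $A\cup\{v\}$, and $\lambda_v(A)=\lambda(A+v)/\lambda(A)$.

**Definition 2.2** (Gibbs sampler). *Choose $v\in V$ uniformly and delete it, leaving a partition $\sigma$ of $V-v$. Choose $A\in\sigma\cup\{\emptyset\}$ with probability proportional to $\lambda_v(A)$ and add $v$ to $A$. Denote the result by $\sigma^{v,A}$. The choice $A=\emptyset$ makes $v$ a block of its own.*

Let $\pi_0$ be the partition of $V$ into singletons, which represents the current clustering. Let $s\le k$ bound the size of every set of positive weight, and let $\Lambda=1+\max_i\sum_{j\ne i}\lambda_{ij}$.

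**Theorem 1** (Rapid Convergence). *Suppose that all odds are at most $1/9$. Then the Gibbs sampler has spectral gap at least $1/(100sk\Lambda)$. Started from $\pi_0$, it is within total variation distance $\varepsilon$ of $\mu$ after*

$$\big\lceil 100\,sk\Lambda\,\big(k\ln\Lambda+\ln(1/\varepsilon)\big)\big\rceil$$

*steps. In particular, $O(k^4\ln k+k^3\ln(1/\varepsilon))$ steps always suffice.*

**Theorem 2** (Hardness above 1/2). *Fix a rational $\gamma>1$. Given odds in $\{0,1,\gamma\}$ and a pair $i,j$, it is NP-hard to distinguish $\mu(i\sim j)\ge0.99$ from $\mu(i\sim j)\le0.01$.*

The proofs are in Appendices A.2 and A.3. To express the two results in terms of samples, let every cluster have $n\ge2$ samples. Since $(1-2x)/(1+2x)\le e^{-4x}$ and $e^{-2.2}<1/9$, Theorem 1 applies when all cross-cluster probabilities are at most $1/2-0.55/n^2$. For fixed $n$ and any fixed rational $0<\eta<1/2$, the probabilities $0$, $1/2$ and $1/2+\eta/n^2$ realize the odds of Theorem 2.

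Theorem 1 follows from a stronger inequality, which holds for more general weights.

**Definition 2.3** (Admissible weights). *A function $\lambda:2^V\to[0,\infty)$ equal to 1 on $\emptyset$ and on singletons is admissible if, for all disjoint $A,R$ and all $v\notin A\cup R$,*

$$\lambda(A+v)\le9^{-|A|}\lambda(A),\qquad \lambda(A\cup R+v)\le9^{-|A||R|}\,\lambda(A+v)\,\lambda(R+v).\tag{1}$$

The weights of Definition 2.1 are admissible when all odds are at most $1/9$. For admissible weights, define $Z$, $\mu_U$ and $s$ as before. Define the energy of a function $f$ on partitions of $U$ by

$$\mathcal E_U(f)=\frac1{Z(U)}\sum_{v\in U}\sum_{\sigma}\lambda(\sigma)\sum_{\{A,B\}\subseteq\sigma\cup\{\emptyset\}}\lambda_v(A)\lambda_v(B)\big(f(\sigma^{v,A})-f(\sigma^{v,B})\big)^2.\tag{2}$$

Here $\sigma$ ranges over partitions of $U-v$, and $\{A,B\}$ over unordered pairs of distinct members.

**Theorem 3** (Variance Inequality). *Let $\lambda$ be admissible. Put $\beta_S=1$ for $|S|=1$ and $\beta_S=9$ for $|S|\ge2$. For every function $f$ on partitions and every function $g$ on nonempty sets,*

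$$\operatorname{Var}_\mu\Big(f(\pi)+\sum_{S\in\pi}g(S)\Big)\le\mathbb E_\mu\sum_{S\in\pi}\beta_S\,g(S)^2+100s\,\mathcal E_V(f).\tag{3}$$

The proof is in Appendix A.1. We raise the weights continuously until (3) first becomes tight, and examine an extremal pair $(f,g)$. Conditioning on one block and applying induction shows that a set function $m$ derived from $g$ is nearly additive. This function vanishes on singletons, because $\beta_S=1$ there. A separate estimate shows that a nearly additive function which vanishes on singletons is small. Together the two bounds force the extremal pair to be trivial.

## 3 POSTERIOR CLUSTER FUSION

### 3.1 QUERY STRATEGY

Let $\mathrm{NMI}(\Omega,C)=2\mathbb I(\Omega;C)/(\mathbb H(\Omega)+\mathbb H(C))$, with the value 1 when both entropies vanish. Let $\Omega^{ij}$ be $\Omega$ with $w_i$ and $w_j$ merged. The expected gain from querying this pair, and merging it after a must-link, is

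$$\mathrm{Gain}_{ij}=\mathbb E_\mu\Big[\mathbf 1\{i\sim j\}\big(\mathrm{NMI}(\Omega^{ij},C)-\mathrm{NMI}(\Omega,C)\big)\Big].\tag{4}$$

This is the target of Eq. (1) of APC, evaluated under the whole posterior. A *fully polynomial randomized approximation scheme* (FPRAS) returns a value within a factor $1\pm\varepsilon$ of its target with probability at least $1-\delta$. Its running time is polynomial in the input size, $1/\varepsilon$ and $\ln(1/\delta)$.

**Theorem 4** (Approximation Schemes). *Suppose that the probabilities $P_{xy}$ are rational, $k\ge3$, and all odds are at most $1/9$. There is an FPRAS for $Z(V)$, for each $\mu(i\sim j)$, and for each $\mathrm{Gain}_{ij}$.*

The error is relative, so the theorem also ranks pairs whose merge probabilities are exponentially small. The proof is in Appendix A.4.

### 3.2 CLUSTERING UPDATE

Conditioning on an answer gives another fusion posterior. A cannot-link between $i$ and $j$ sets $\lambda_{ij}=0$. A must-link replaces $i$ and $j$ by one cluster, whose odds with each other cluster $l$ are $\lambda_{il}\lambda_{jl}$. Algorithm 1 uses these updates to enter the tractable regime and stay there.

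---
**Algorithm 1: Posterior Cluster Fusion**

**Input:** pure clusters, their odds, and accuracy parameters $\varepsilon,\delta$.

1. **While** some pair has odds above $1/9$, query it and update.
2. **While** some pair has positive odds:
   - If only two clusters remain, query them and update.
   - Otherwise, estimate every $\mathrm{Gain}_{ij}$ by Theorem 4, with error $\varepsilon/2$ and failure probability $\delta/k^2$. Query the pair with the largest estimate and update.

The user may stop at any time.

---

**Theorem 5** (Guarantee for Algorithm 1). *Suppose that the initial clusters are pure, the true clustering has positive probability, and the oracle is truthful. Let $M$ initial pairs have score above $1/10$. Then Step 1 makes at most $M$ queries. Each round of Step 2 takes polynomial time and, with probability at least $1-\delta$, selects a query with at least $1-\varepsilon$ times the largest expected gain. The NMI never decreases.*

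The guarantee concerns the gain of the next query. It does not assert that greedy selection is optimal over many rounds. The proof is in Appendix A.5.

## 4 EXAMPLES

**The local score can be far from the posterior.** Let one cluster have odds $1/9$ with each of $k-1$ clusters that are mutually cannot-linked. Each of these pairs has score $1/10$, but posterior merge probability $1/(k+8)$. When all odds are at most 1, the error always has this sign. Indeed, Eq. (15) below gives $\mu(i\sim j)\le\lambda_{ij}(1-\mu(i\sim j))$.

**Small scores do not mean few merges.** Let all odds equal $1/9$, and let $J$ count singleton blocks. The expected number of two-element blocks is $\frac19\mathbb E\binom J2$, and this is at most $k/2$. Hence $\mathbb EJ\le1+3\sqrt k$. Almost every cluster is merged, although Theorem 1 applies.

**The number of classes concentrates.** If all odds are at most $1/9$, Theorem 3 with $f=0$ and $g=1$ shows that the number $K$ of classes satisfies $\operatorname{Var}K\le9\,\mathbb EK$.

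## 5 RELATED WORK

**Inference on Partitions.** The sampler of Definition 2.2 is the standard reallocation sampler of Bayesian clustering (Neal, 2000). Maximizing the weight $\lambda(\pi)$ is weighted correlation clustering, which is NP-hard (Bansal et al., 2004). Theorem 2 is an elementary counterpart for marginals, with odds arbitrarily close to 1. Aronsson & Chehreghani (2024) select queries using a Gibbs distribution of the same form, through a mean-field approximation.

**Matchings.** When $s=2$, the fusion posterior is the monomer–dimer model. Jerrum & Sinclair (1989) sample it without a degree bound and at activities far above $1/9$, so our result is new only when larger blocks are possible. Chen et al. (2026) prove degree-free spectral independence for matchings and log-concave Holant measures. Larger blocks lead to hypergraph matchings, for which the correlation-decay algorithm of Song et al. (2019) requires the activity to decrease with the degree. Theorem 1 has no such requirement, because it exploits the fact that parts of a block are themselves likely blocks.

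**Trickle-Down Arguments.** Conditioning on one component and applying induction goes back to Lu & Yau (1993) and Carlen et al. (2003). Bounding a covariance through its conditional versions is the trickle-down method (Oppenheim, 2018; Abdolazimi et al., 2021; Anari et al., 2024), and Step 2 of our proof is an identity of this kind. Closest to our work, Chen et al. (2025) give a trickle-down criterion for downward-closed families, which Göbel et al. (2026) revisit with a short proof. Applied to blocks as interacting particles, that criterion needs a lower bound on the least eigenvalue of their conflict graph. Matchings have such a bound, but triples do not, since many triples can share a pair. Our argument keeps a quantitative remainder in the inductive step and combines it with Lemma A.1.

## 6 CONCLUSION

For pure clusters with merge scores at most 1/10, the full posterior of probabilistic clustering can be sampled in polynomial time, and its expected NMI gains can be approximated to any relative accuracy. With scores allowed above 1/2, inference is NP-hard. We have not settled the range in between. In particular, our results do not cover the uniform distribution on clusterings consistent with given constraints, whose odds are 0 or 1. We conjecture that the Gibbs sampler converges in polynomial time whenever all scores are at most 1/2.

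## A PROOFS

### A.1 PROOF OF THEOREM 3

Call a set or partition *feasible* if its weight is positive. By (1), subsets of feasible sets are feasible. Functions are defined on feasible objects, and terms of weight zero are omitted from all sums.

For disjoint nonempty $S,T$, the probabilities that they are blocks are

$$p(S)=\frac{\lambda(S)Z(V-S)}{Z(V)},\qquad p(S,T)=\frac{\lambda(S)\lambda(T)Z(V-S-T)}{Z(V)}.$$

Given these events, the remaining blocks have law $\mu_{V-S}$ and $\mu_{V-S-T}$, respectively. For disjoint $A,B\subseteq V-v$ with $A$ nonempty, put

$$\nu_v(A)=p(A+v),\qquad \kappa_v(A,B)=\frac{\lambda(A+v)\lambda(B+v)Z(V-A-B-v)}{Z(V)}.$$

Thus $\kappa_v(A,\emptyset)=\nu_v(A)$. Also, $\kappa_v(A,B)$ is the total weight of the terms of $\mathcal E_V$ indexed by $v$ and $\{A,B\}$.

Let $m$ be a function on feasible sets that vanishes on $\emptyset$ and on singletons. Define its increments by $\psi_v(A)=m(A+v)-m(A)$, so that $\psi_v(\emptyset)=0$. Put

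$$\mathcal M=\sum_S|S|\,p(S)\,m(S)^2,\qquad \mathcal Q=\sum_v\sum_{\substack{\{A,B\}\\A,B\ne\emptyset}}\kappa_v(A,B)\big(\psi_v(A)-\psi_v(B)\big)^2,$$

$$\mathcal W_n=\sum_v\sum_{|A|=n}\nu_v(A)\psi_v(A)^2,\qquad \mathcal W=\sum_{n\ge1}\mathcal W_n,\qquad \mathcal W^*=\sum_{n\ge1}n^2\mathcal W_n.$$

**Lemma A.1.** *Suppose that (3) holds on $V-v$ for every $v\in V$. Then every such $m$ satisfies*

$$\mathcal M\le7.29\max\{\mathcal W^*,\mathcal Q/2\}.$$

*Proof.* Let $\mathcal M_n$ be the contribution to $\mathcal M$ from sets of size $n+1$. Directly from the definitions, $\mathcal M_1=\mathcal W_1$.

Fix $n\ge2$ and put $L=3^{n-1}$. Let $\ell(A)=L$ if $|A|=n$, and $\ell(A)=1$ otherwise. Let $a_v$ be the mean of $\psi_v(A)$ over nonempty $A$, with weights $\ell(A)\nu_v(A)$. If there is no such $A$ of positive weight, set $a_v=0$. Write $\tilde\psi_v=\psi_v-a_v$.

**The means.** Fix $v$. Let $N_1$ and $N_0$ be the sums of $\nu_v(A)$ over sets of size $n$ and over the other nonempty sets. Let $E_1$ and $E_0$ be the corresponding sums of $\nu_v(A)\psi_v(A)^2$. When $N_1>0$, Cauchy–Schwarz and the inequality $LN_1+N_0\ge2\sqrt{LN_1N_0}$ give

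$$\sqrt{N_1}\,|a_v|\le\sqrt{N_1}\,\frac{L\sqrt{N_1E_1}+\sqrt{N_0E_0}}{LN_1+N_0}\le\sqrt{E_1}+\sqrt{\frac{E_0}{4L}}.$$

By Minkowski's inequality over $v$,

$$\Big(\sum_va_v^2\sum_{|A|=n}\nu_v(A)\Big)^{1/2}\le\sqrt{\mathcal W_n}+\sqrt{\frac{\mathcal W}{4L}}.\tag{5}$$

**The deviations.** Again fix $v$. Let $q(A)$ and $q(A,B)$ be the block probabilities under $\mu_{V-v}$, and let $x_v=Z(V-v)/Z(V)$. Then

$$x_v\,q(A)\lambda_v(A)=\nu_v(A),\qquad x_v\,q(A,B)\lambda_v(A)\lambda_v(B)=\kappa_v(A,B).$$

Put $h(A)=\ell(A)\lambda_v(A)\tilde\psi_v(A)$, with $h(A)=0$ when $\lambda_v(A)=0$. By the choice of $a_v$, the sum $\sum_{A\in\sigma}h(A)$ has mean zero under $\mu_{V-v}$. Apply (3) on $V-v$ with $f=0$ and $g=h$, and subtract the diagonal terms. Summing over ordered pairs, we get

$$\sum_{A\ne B}q(A,B)h(A)h(B)\le8\sum_{|A|\ge2}q(A)h(A)^2.$$

The square of $\sum_{A\in\sigma,\,|A|=n}h(A)$ has nonnegative expectation, so

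$$\sum_{\substack{A\ne B\\|A|=|B|=n}}q(A,B)h(A)h(B)\ge-\sum_{|A|=n}q(A)h(A)^2.$$

Let $\mathcal P$ be the set of ordered pairs of disjoint nonempty sets that are not both of size $n$. Subtract the last inequality from the previous one and multiply by $x_v$. For $|A|\ge2$, (1) gives $\ell(A)\lambda_v(A)\le1/27$. Therefore

$$\begin{aligned}\sum_{\mathcal P}\ell(A)\ell(B)\kappa_v(A,B)\tilde\psi_v(A)\tilde\psi_v(B)&\le9\sum_{|A|\ge2}\ell(A)^2\lambda_v(A)\nu_v(A)\tilde\psi_v(A)^2\\&\le\frac13\sum_{A\ne\emptyset}\ell(A)\nu_v(A)\tilde\psi_v(A)^2\\&\le\frac L3\sum_{A\ne\emptyset}\nu_v(A)\psi_v(A)^2.\end{aligned}\tag{6}$$

The last step uses that $a_v$ minimizes the weighted sum of squares.

The set $\mathcal P$ is symmetric, and $1\le\ell(A)\ell(B)\le L$ on it. Apply the identity $\frac12(y^2+z^2)=\frac12(y-z)^2+yz$ to $y=\tilde\psi_v(A)$ and $z=\tilde\psi_v(B)$. Summing with weights $\ell(A)\ell(B)\kappa_v(A,B)$ and using (6) yields

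$$\sum_v\sum_{\mathcal P}\kappa_v(A,B)\tilde\psi_v(A)^2\le L\,(\mathcal Q+\mathcal W/3).\tag{7}$$

**Building a block one element at a time.** Give each set $S$ of size $n+1$ the mass $(n+1)p(S)$, spread evenly over its orderings $v_1,\dots,v_{n+1}$. Write $\|\cdot\|$ for the resulting $L^2$ norm, so that $\|m(S)\|^2=\mathcal M_n$. With $A_j=\{v_1,\dots,v_j\}$,

$$m(S)=\underbrace{\psi_{v_{n+1}}(A_n)}_{\text{(I)}}+\underbrace{\sum_{j=1}^{n-1}a_{v_{j+1}}}_{\text{(II)}}+\underbrace{\sum_{j=1}^{n-1}\tilde\psi_{v_{j+1}}(A_j)}_{\text{(III)}}.$$

The norm of Term (I) is $\sqrt{\mathcal W_n}$. The norm of each summand of Term (II) is the left side of (5).

For Term (III), fix $1\le j\le n-1$. The event that $A_j=A$, $v_{j+1}=v$ and the remaining elements form $R$ has mass $p(A\cup R+v)/\binom nj$. By (1) and $j(n-j)\ge n-1$, this is at most $9^{-(n-1)}\kappa_v(A,R)/n$. The pairs $(A,R)$ belong to $\mathcal P$, and different values of $j$ give different pairs. Cauchy–Schwarz over $j$ and (7) now give

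$$\|\text{(III)}\|^2\le9^{-(n-1)}L\,(\mathcal Q+\mathcal W/3)=3^{-(n-1)}(\mathcal Q+\mathcal W/3).$$

Adding the three bounds,

$$\sqrt{\mathcal M_n}\le n\sqrt{\mathcal W_n}+(n-1)\sqrt{\frac{\mathcal W}{4\cdot3^{n-1}}}+\sqrt{\frac{\mathcal Q+\mathcal W/3}{3^{n-1}}}.$$

Apply Minkowski's inequality over $n$, including the case $\mathcal M_1=\mathcal W_1$. Since $\sum_{i\ge1}i^23^{-i}=3/2$ and $\sum_{i\ge1}3^{-i}=1/2$,

$$\sqrt{\mathcal M}\le\sqrt{\mathcal W^*}+\sqrt{3\mathcal W/8}+\sqrt{\mathcal Q/2+\mathcal W/6}.$$

Finally, $\mathcal W\le\mathcal W^*$ and $1+\sqrt{3/8}+\sqrt{7/6}<2.7$, whose square is $7.29$. $\square$

*Proof of Theorem 3.* Fix $s\ge1$ and put $\Gamma=100s$. Write $G(\pi)=\sum_{S\in\pi}g(S)$, and define the quadratic form

$$\mathcal B_U(f,g)=\mathbb E_{\mu_U}\sum_{S\in\pi}\beta_Sg(S)^2+\Gamma\mathcal E_U(f)-\operatorname{Var}_{\mu_U}(f+G).$$

We prove $\mathcal B_V\ge0$ by induction on $k=|V|$, for all admissible weights whose feasible sets have size at most $s$. The case $k=0$ is trivial. Adding a constant to $f$ does not change the form. It therefore suffices to prove that $\mathcal B_V$ is positive definite on the space $\mathcal X=\{(f,g):f(\pi_0)=0\}$.

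**Step 1: a first failure.** For $0<t\le1$, put $\lambda^{(t)}(S)=t^{|S|-1}\lambda(S)$ for nonempty $S$. These weights are admissible and have the same feasible sets.

We first check positive definiteness for small $t$. Use the coordinates

$$\hat f(\pi)=\lambda^{(t)}(\pi)^{1/2}f(\pi),\qquad \hat g(S)=\lambda^{(t)}(S)^{1/2}g(S).$$

Bound the variance above by the mean squared difference from the value at $\pi_0$. Keep only those terms of (2) in which one of $A,B$ is empty. This bounds $\mathcal B_V$ below by a quadratic form in $(\hat f,\hat g)$.

As $t\downarrow0$, every $Z(U)$ tends to 1, and the weight of a partition divided by that of a proper refinement tends to 0. Hence the coefficients of the lower bound converge to those of

$$\sum_S\beta_S\hat g(S)^2+\Gamma\sum_{\pi\ne\pi_0}r(\pi)\hat f(\pi)^2-\sum_{\pi\ne\pi_0}\big(\hat f(\pi)+\hat g_\pi\big)^2.$$

Here $r(\pi)\ge2$ counts the elements in nonsingleton blocks. The term $\hat g_\pi$ equals $\hat g(S)$ if $S$ is the only nonsingleton block of $\pi$, and equals 0 if there are several. This limit is positive definite, because $(y+z)^2\le2y^2+2z^2$, $\beta_S=9$ for $|S|\ge2$, and $\Gamma>1$.

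Suppose that positive definiteness fails at $t=1$. By continuity there is a smallest $t>0$ at which it fails. At that value, $\mathcal B_V$ is positive semidefinite and vanishes at some nonzero $(f,g)\in\mathcal X$. We use these weights from now on.

Put $X=f+G-\mathbb E(f+G)$, and

$$F(S)=\mathbb E[X\mid S\in\pi],\qquad F(S,T)=\mathbb E[X\mid S,T\in\pi].$$

The derivative of $\mathcal B_V$ in $g(S)$ vanishes, which gives $F(S)=\beta_Sg(S)$. Define

$$m(S)=F(S)-g(S)=(\beta_S-1)g(S),\qquad m(\emptyset)=0.$$

Then $m$ vanishes on singletons. For every nonempty $S$,

$$F(S)^2-\beta_Sg(S)^2=\tfrac98\,m(S)^2.\tag{8}$$

**Step 2: conditioning on a block.** Let $f_S(\tau)=f(\tau\cup\{S\})$ for partitions $\tau$ of $V-S$. Let $\mathcal E^*$ be the sum $\mathcal E_V(f)$ with each term multiplied by $|A|+|B|+1$. Since block sizes sum to $k$, we have

$$\begin{aligned}\sum_S|S|p(S)\operatorname{Var}_{\mu_{V-S}}(f_S+G)&=k\operatorname{Var}X-\sum_S|S|p(S)F(S)^2,\\ \sum_S|S|p(S)\,\mathbb E_{\mu_{V-S}}\sum_{T\in\tau}\beta_Tg(T)^2&=\sum_T(k-|T|)\,p(T)\beta_Tg(T)^2,\\ \sum_S|S|p(S)\,\mathcal E_{V-S}(f_S)&=k\mathcal E_V(f)-\mathcal E^*.\end{aligned}$$

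The last identity holds because a term of (2) appears once for each block $S\in\sigma$ other than $A$ and $B$. These blocks have total size $k-1-|A|-|B|$. Combining the identities with (8) and $\mathcal B_V(f,g)=0$ gives

$$\sum_S|S|p(S)\,\mathcal B_{V-S}(f_S,g)=\tfrac98\mathcal M-\Gamma\mathcal E^*.\tag{9}$$

Put $\delta(S,T)=F(S,T)-F(S)-F(T)$. Fix $S$, and let $q(T)=p(S,T)/p(S)$. Under $\mu_{V-S}$, the covariance of $f_S+G$ with the indicator of block $T$ is $q(T)(F(S,T)-F(S))$. Also $\beta_Tg(T)=F(T)$. For any $h$, the induction hypothesis thus gives

$$0\le\mathcal B_{V-S}(f_S,g+h)\le\mathcal B_{V-S}(f_S,g)-2\sum_Tq(T)h(T)\delta(S,T)+\sum_Tq(T)\beta_Th(T)^2.$$

The second inequality drops only the term $-\operatorname{Var}\sum_{T\in\tau}h(T)$. Choosing $h(T)=\delta(S,T)/\beta_T$ shows that

$$\mathcal B_{V-S}(f_S,g)\ge\sum_Tq(T)\,\delta(S,T)^2/\beta_T.$$

Define, with a sum over ordered pairs of disjoint nonempty sets,

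$$\mathcal G=\sum_{S,T}\frac{|S|}{\beta_T}\,p(S,T)\,\delta(S,T)^2,\qquad \mathcal D=\mathcal G+\Gamma\mathcal E^*.$$

Then (9) implies

$$\mathcal D\le\tfrac98\mathcal M.\tag{10}$$

**Step 3: bounding the increments.** Let $\varphi(S,T)=\mathbb E[f\mid S,T\in\pi]$. We allow one empty argument, which imposes no condition, and set $\delta(S,\emptyset)=\delta(\emptyset,S)=0$.

Given $S,T\in\pi$, the law of the other blocks depends only on $S\cup T$. Therefore

$$\delta(S,T)+m(S)+m(T)-\varphi(S,T)$$

depends only on $S\cup T$. Comparing $(A+v,B)$ with $(A,B+v)$ gives

$$\psi_v(A)-\psi_v(B)=e_v(A,B)-\delta(A+v,B)+\delta(A,B+v),\tag{11}$$

where $e_v(A,B)=\varphi(A+v,B)-\varphi(A,B+v)$. This quantity is a conditional mean of the difference that appears in (2). By Jensen's inequality,

$$\sum_v\sum_{\{A,B\}}(|A|+|B|+1)\,\kappa_v(A,B)\,e_v(A,B)^2\le\mathcal E^*.\tag{12}$$

Taking $B=\emptyset$ in (11) gives $\psi_v(A)=e_v(A,\emptyset)+\delta(A,\{v\})$. For nonempty $A$, (1) implies

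$$|A|^2\nu_v(A)=|A|^2\lambda_v(A)\,p(A,\{v\})\le\tfrac19|A|\,p(A,\{v\}).$$

Moreover $|A|^2\le s(|A|+1)$. Minkowski's inequality and (12) yield

$$\sqrt{\mathcal W^*}\le\sqrt{\mathcal G/9}+\sqrt{s\mathcal E^*}.\tag{13}$$

For nonempty $A$ and $B$, (1) implies

$$\kappa_v(A,B)=\lambda_v(B)\,p(A+v,B)\le\frac{p(A+v,B)}{9\beta_B}.$$

Each ordered pair $(S,B)$ equals $(A+v,B)$ for at most $|S|$ choices of $v$. Hence

$$\sum_v\sum_{\substack{\{A,B\}\\A,B\ne\emptyset}}\kappa_v(A,B)\big(\delta(A+v,B)-\delta(A,B+v)\big)^2\le\tfrac29\mathcal G.$$

Together with (11) and (12), this gives

$$\sqrt{\mathcal Q/2}\le\sqrt{\mathcal G/9}+\sqrt{s\mathcal E^*}.\tag{14}$$

**Putting Together.** By Cauchy–Schwarz, the square of the right side of (13) and (14) is at most $(\frac19+\frac1{100})\mathcal D$. Lemma A.1 applies by the induction hypothesis. With (10), it gives

$$\mathcal D\le\tfrac98\cdot7.29\cdot\big(\tfrac19+\tfrac1{100}\big)\mathcal D\le0.994\,\mathcal D.$$

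Thus $\mathcal D=0$, and Lemma A.1 then gives $\mathcal M=0$.

Since $\mathcal E^*=0$, detaching an element from its block never changes $f$. Hence $f\equiv f(\pi_0)=0$. Since $\mathcal M=0$, both $g$ and $F$ vanish on sets of size at least two. Finally, for every $v$,

$$0=\mathbb EX=\sum_{S\ni v}p(S)F(S)=p(\{v\})\,g(\{v\}).$$

So $g=0$ as well, which contradicts $(f,g)\ne0$. $\square$

### A.2 PROOF OF THEOREM 1

For a partition $\sigma$ of $U-v$, let $d_v(\sigma)=\sum_{A\in\sigma\cup\{\emptyset\}}\lambda_v(A)$. All odds are at most 1, so $1\le d_v(\sigma)\le\Lambda$. We also have

$$Z(U)/Z(U-v)=\mathbb E_{\mu_{U-v}}d_v\in[1,\Lambda].$$

In particular, $\mu(\pi_0)=1/Z(V)\ge\Lambda^{-k}$.

Under $\mu$, deleting $v$ produces $\sigma$ with probability $\lambda(\sigma)d_v(\sigma)/Z(V)$. The conditional variance of $f$ given $\sigma$ is the innermost sum in (2) divided by $d_v(\sigma)^2$. The Dirichlet form of the Gibbs sampler is therefore at least $\mathcal E_V(f)/(k\Lambda)$. Theorem 3 with $g=0$ gives the claimed spectral gap.

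The transition operator is an average of conditional expectations, so it is reversible with nonnegative spectrum. For such a chain with gap $\gamma_0$, the total variation distance after $t$ steps from $\pi_0$ is at most $\frac12\mu(\pi_0)^{-1/2}e^{-\gamma_0t}$ (Levin & Peres, 2017, Chapter 12). This gives the step bound. The final claim uses $s\le k$ and $\Lambda\le k$. $\square$

### A.3 PROOF OF THEOREM 2

We reduce from deciding whether a graph $H$ has a clique of size $t\ge2$, which is NP-complete (Karp, 1972).

Replace each vertex of $H$ by two adjacent twins, and join all copies of adjacent vertices. Add a disjoint clique $J$ on $2t-1$ vertices. Call the resulting graph $H'$, with $n$ vertices and clique number $c$. If $H$ has a $t$-clique, every maximum clique of $H'$ avoids $J$. Otherwise $J$ is the only maximum clique. Padding $H$ with isolated vertices makes $n$ as large as needed.

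Add $b=n^2$ further elements, called hubs, so that $k=b+n$. Give odds $\gamma$ to every pair containing a hub, odds 1 to edges of $H'$, and odds 0 to its non-edges. A feasible partition has weight $\gamma^e$, where $e$ counts the same-block pairs that contain a hub.

Call a partition *good* if one block consists of all hubs and a maximum clique. Good partitions have $e=e^*=\binom b2+bc$. Every other feasible partition is of one of two kinds.

- All hubs are together, with a smaller clique. Then $e\le e^*-b$, and there are at most $k^n$ such partitions.
- The largest group of hubs has size $b-u$, with $u\ge1$. Each hub is then separated from at least $u$ others and shares its block with at most $c$ vertices of $H'$. Hence $e\le e^*-bu/2$. There are at most $k^{2u+n}$ such partitions: choose the $u$ exceptional hubs, then name the block of each of them and of each vertex of $H'$.

Since $Z(V)\ge\gamma^{e^*}$, the probability that the partition is not good is at most

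$$k^n\gamma^{-b}+\sum_{u\ge1}k^{2u+n}\gamma^{-bu/2}.$$

This tends to 0 as $n\to\infty$. Take $i$ to be a hub and $j\in J$. For large $n$, we get $\mu(i\sim j)\le0.01$ if $H$ has a $t$-clique, and $\mu(i\sim j)\ge0.99$ otherwise. $\square$

### A.4 PROOF OF THEOREM 4

Suppose a statistic takes values in $[0,b]$ and has mean at least $a>0$. By Chernoff's bound, $O((b/a)\varepsilon^{-2}\ln(2/\delta))$ independent samples estimate its mean to relative error $\varepsilon$. It suffices to draw each sample within total variation distance $\varepsilon a/(4b)$ of the target law, which Theorem 1 allows. We exhibit statistics for which $b/a$ is polynomial.

**The normalizing constant.** Following Jerrum et al. (1986), write $Z(V)$ as a product of $k$ ratios $Z(U)/Z(U-v)$. By Appendix A.2, each is the mean of a statistic in $[1,\Lambda]$. Estimate each with error $\varepsilon/(3k)$ and failure probability $\delta/k$.

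**Merge probabilities.** If $\lambda_{ij}=0$, the merge probability and the gain are both zero. Otherwise, let $B_j$ be the block of $j$, and put

$$Y(\pi)=\mathbf 1\{\{i\}\in\pi\}\prod_{l\in B_j-j}\lambda_{il}\in[0,1].$$

When $\{i\}\in\pi$, let $\pi'$ be obtained by moving $i$ into $B_j$. This is a bijection from all partitions with $\{i\}$ as a block to all partitions with $i\sim j$. It multiplies the weight by $\lambda_{ij}Y(\pi)$. For any function $\Phi$, therefore,

$$\mathbb E_\mu[\mathbf 1\{i\sim j\}\Phi(\pi)]=\lambda_{ij}\,\mathbb E_\mu[Y(\pi)\Phi(\pi')].\tag{15}$$

Both $\{i\}$ and $\{j\}$ are blocks with probability $Z(V-i-j)/Z(V)\ge\Lambda^{-2}$, and on this event $Y=1$. Taking $\Phi=1$ proves the claim for $\mu(i\sim j)$.

**Expected gains.** If a clustering $\Omega'$ refines $C$, then $\mathbb I(\Omega';C)=\mathbb H(C)$. Put $\Delta h=\mathbb H(\Omega)-\mathbb H(\Omega^{ij})$. On the event $i\sim j$, the NMI gain is exactly $\Delta h\cdot\Phi$, where

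$$\Phi=\frac{2\mathbb H(C)}{(\mathbb H(\Omega)+\mathbb H(C))\,(\mathbb H(\Omega^{ij})+\mathbb H(C))}.$$

With natural logarithms, a partition of $N\ge3$ samples into at least two parts has entropy between $1/N$ and $\ln N$. Since $\mathbb H(\Omega^{ij})\ge\mathbb H(C)$, we have $0\le\Phi\le1/\mathbb H(\Omega)\le N$.

If $\{i\}$ and $\{j\}$ are both blocks of $\pi$, then $\pi'$ has at least two blocks, because $k\ge3$. In that case $\Phi(\pi')\ge1/(2N\ln^2N)$. Thus $Y(\pi)\Phi(\pi')$ lies in $[0,N]$ and has mean at least $1/(2N\Lambda^2\ln^2N)$. Equation (15) completes the proof. The entropies need only be evaluated to polynomially many digits. $\square$

### A.5 PROOF OF THEOREM 5

Setting $\lambda_{ij}=0$ deletes exactly the partitions with $i\sim j$. On partitions with $i\sim j$, contracting the pair reproduces the weights up to the common factor $\lambda_{ij}$. Hence the updates in Section 3.2 are exact conditioning.

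The odds of two current clusters are zero if a cannot-link joins them. Otherwise they are the product of the initial odds across the two clusters. If this product exceeds $1/9$, so does one of its factors. The query then resolves that initial pair permanently, either by placing it inside one cluster or by placing it across a cannot-link. Step 1 therefore makes at most $M$ queries.

Once all odds are at most $1/9$, both updates preserve this bound, so Theorem 4 applies in every round of Step 2 with at least three clusters. By a union bound, all estimates in a round are accurate with probability at least $1-\delta$. The selected gain is then at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$ times the largest. With two clusters there is only one possible query.

Finally, the current clustering always refines $C$. Its NMI is $2\mathbb H(C)/(\mathbb H(\Omega)+\mathbb H(C))$, and merging never increases $\mathbb H(\Omega)$. $\square$
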